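# Efficiency of Tabled ANS with Shuffles Fitted to the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tabled ANS (tANS) encodes a sequence with a table whose entries can be shuffled in many ways. Its redundancy has been studied for shuffles computed from symbol statistics. We ask how short the output can be when the shuffle is fitted to the sequence itself. Consider the sequences of length $n=2^r$ over $\sigma$ symbols in which each symbol $a$ occurs $f_a$ times, and the tables of size $n$ with the same frequencies (the table is not included in the encoding). We prove that, for almost all of these sequences, every shuffle produces at least
$$\sum_a f_a\log\frac n{f_a}+r-O(\sqrt{\sigma n})$$
bits. Conversely, suppose that $n/\sigma\to\infty$, that the frequencies are within a constant factor of each other, and that they satisfy a Diophantine condition, which holds generically. Then almost every sequence has a shuffle producing at most
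$$\sum_a f_a\log\frac n{f_a}+r-\sigma(n/\sigma)^{1/2-o(1)}$$
bits. In particular, for almost every memoryless source over a fixed alphabet, the best shuffle goes $n^{1/2+o(1)}$ bits below the empirical entropy with high probability.

**Keywords:** asymmetric numeral systems, tANS, shuffling, redundancy, empirical entropy, minimax regret

## 1. Introduction

The *tabled ANS (tANS)* is a finite-state entropy encoder from Duda's family of asymmetric numeral systems [1, 2]. It is specified by a table in which each symbol occupies a number of entries proportional to its frequency. The order of the entries, called the shuffle or the symbol spread, is left to the implementer, and it affects the length of the output.

Kosolobov [3] analyzed the tANS on individual sequences whose length $n=2^r$ equals the size of the table. For an alphabet of size $\sigma$, he proved that Duda's precise initialization exceeds the empirical entropy by at most $\sigma\log e+r$ bits (logarithms are in base two). He also gave examples on which it loses $\Omega(\sigma+r)$ bits, and he suggested that this loss probably does not persist if the table is built after scanning the sequence.

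Other work on shuffles adapts them to a distribution. Dubé and Yokoo [4] reorder the table by its stationary probabilities, Blanes et al. [5] use hill climbing, and Duda [6] compensates for the rounding of probabilities. Steiner, De Vita, and Bezati [7] construct tables of optimal discrepancy. Yamamoto and Iwata [8] prove that the best table has expected redundancy $O(1/n)$ per symbol on a fixed memoryless source. We know of no bounds that exploit the order of the input.

In the setting of [3], a table is a string with the same length and frequencies as the input. So there are exactly as many tables as inputs, and one may wonder how much of the input can be moved into the table. We ask: *how many bits does the best shuffle for a given sequence save, relative to the empirical entropy?* Counting the tables gives no useful limit. On the other hand, it is not obvious that anything can be saved. Favouring one symbol at a state harms the others at every visit to that state, and it also changes which states are visited afterward.

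We show that the answer for typical inputs is a square root. For all frequencies, the saving is $O(\sqrt{\sigma n})$ on all but an exponentially small fraction of the inputs (Theorem 1). Our main result is that $\sigma(n/\sigma)^{1/2-o(1)}$ bits can indeed be saved on almost all inputs as $n/\sigma\to\infty$ (Theorem 2). This holds for every alphabet size, including two, if the frequencies are comparable and satisfy a nonresonance condition. Some arithmetic condition is necessary, since nothing can be saved when all frequencies are powers of two. Ours holds generically (Theorem 3).

In this regime a fitted shuffle replaces the loss $\sigma\log e$ with a gain of larger order. The gain is not free compression, because the decoder needs the table. It measures how far a tANS table can overfit its input. Our upper and lower bounds differ by a factor of $(n/\sigma)^{o(1)}$.

The upper bound is a covering argument of the kind used for minimax regret [9, 10]. For the lower bound, we first make the table slightly *worse*, by adding an oscillation that causes nearby trajectories of the coder to merge. After this, only about $\sqrt{\sigma n}$ steps matter for the length of the output, and the table has room to favour the right symbol at almost all of them. These steps are modelled on the relevant separation points of the Brownian net, studied by Schertzer, Sun, and Swart [11]. We borrow that idea but use none of their results.

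Section 2 fixes the notation. Section 3 expresses the output length through monotone maps. Section 4 contains the upper bound, the lower bound, and examples. Section 5 lists open problems.

## 2. Preliminaries

We write $[i..j]$ and $[i..j)$ for integer intervals, $\|x\|$ for the distance from $x$ to the nearest integer, and $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. Fix an alphabet $[0..\sigma)$ with $\sigma\ge2$ and positive integer frequencies $f=(f_a)$ with sum $n=2^r$. Denote
$$F=\frac n\sigma,\qquad p_a=\frac{f_a}n,\qquad \theta_a=\log p_a,\qquad H=\sum_a f_a\log\frac n{f_a}.\tag{1}$$

Let $\mathcal S_f$ be the set of strings with frequencies $f$. If $n$ symbols are drawn independently from $p$, then $f$ is the most probable of at most $\binom{n+\sigma}{\sigma}$ frequency vectors [12, Section 11.1]. Hence
$$|\mathcal S_f|\,2^{-H}\ge\bigl(e(F+1)\bigr)^{-\sigma}\ge2^{-3\sqrt{\sigma n}}.\tag{2}$$

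We call $f$ *$\beta$-balanced* if $\max_a f_a\le\beta\min_a f_a$. Let $b_1,b_2,\ldots$ be independent symbols with distribution $p$, and put $S_t=\theta_{b_1}+\cdots+\theta_{b_t}$. We call $f$ *$\kappa$-nonresonant* if
$$\Pr\bigl(\|jS_t\|<F^{-1/5}\bigr)\le F^{-2\kappa}\quad\text{for all integers }1\le j,t\le F^{\kappa}.\tag{3}$$
In words, small powers of the probability of a short random string are rarely very close to powers of two. The condition is preserved when $\kappa$ decreases.

## 3. Tabled ANS

### 3.1 The Encoder and Its Counting Functions

We use the description of the encoder from [3]. A *table* is a string $T\in\mathcal S_f$, indexed from zero. It is the array $\mathsf{range}$ of [3], and choosing it is the same as choosing the shuffle.

To push a symbol $a$ into an integer $w\ge n$, write $w=x2^\ell+\Delta$ with integers $f_a\le x<2f_a$ and $0\le\Delta<2^\ell$. Let $x'-n$ be the position of the $(x-f_a+1)$th occurrence of $a$ in $T$. Then $\mathsf{push}(w,a)=x'2^\ell+\Delta$.

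On an input $s=a_1\cdots a_m$, the encoder starts from $w_0=n$ and computes $w_i=\mathsf{push}(w_{i-1},a_i)$. Its output has $L_T(s)=\lfloor\log w_m\rfloor+1$ bits. For $s\in\mathcal S_f$, the *saving* of the best shuffle is
$$\Gamma(s)=H+r-\min_{T\in\mathcal S_f}L_T(s).$$

For real $y\in[n,2n]$, let $C_a(y)$ be $f_a$ plus the measure of the set of reals $z\in[n,y)$ with $T[\lfloor z\rfloor-n]=a$. This interpolates the count used by the ANS decoder [2]. Since $C_a(n)=f_a$ and $C_a(2n)=2f_a$, the rule $C_a(2y)=2C_a(y)$ extends $C_a$ to a nondecreasing function on $(0,\infty)$. The definitions give
$$\sum_a C_a(y)=y,\qquad C_a(\mathsf{push}(w,a))=w.\tag{4}$$

Put $Q_T(s)=C_{a_1}\circ\cdots\circ C_{a_m}(1)$. By (4), $Q_T$ is a probability distribution on the strings of length $m$. The same composition is nondecreasing, commutes with doubling, and maps $w_m$ to $n$. Applying it to $2^{L_T(s)-1}\le w_m<2^{L_T(s)}$, we obtain
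$$r-\log Q_T(s)\le L_T(s)\le r-\log Q_T(s)+1.\tag{5}$$
For example, if all $f_a$ are powers of two, then $Q_T(s)=2^{-H}$ for all $s,T\in\mathcal S_f$, and so $\Gamma(s)\le0$.

It is convenient to pass to the logarithmic scale. The maps $G_a(u)=\log C_a(2^u)$ are nondecreasing and satisfy $G_a(u+1)=G_a(u)+1$ and $G_a(0)=\theta_a$. Every composition $G$ of them obeys the classical inequality for circle maps:
$$G(u)-u\ge G(v)-v-1\quad\text{for all }u,v.\tag{6}$$
To see this, compare $u$ with the integer translate of $v$ that lies in $(u-1,u]$.

### 3.2 Shuffling with Prescribed Priorities

Conversely, let $h_a\colon\mathbb R\to\mathbb R$ be continuous, strictly increasing maps such that
$$h_a(u+1)=h_a(u)+1,\qquad h_a(0)=\theta_a,\qquad \sum_a2^{h_a(u)}=2^u.$$
We call such maps *admissible*. They can be approximated by a table, by changing the priorities in Duda's initialization (compare the deadlines in [7]).

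The function $\tilde C_a(y)=2^{h_a(\log y)}$ maps $[n,2n]$ onto $[f_a,2f_a]$. Sort all pairs $(a,j)$ with $j\in[1..f_a]$ by the priority $\tilde C_a^{-1}(f_a+j)$, and write their symbols into $T$ in this order. The pairs of priority at most $y$ fill a prefix of $T$ of length $\sum_a(\lfloor\tilde C_a(y)\rfloor-f_a)\le y-n$. Therefore
$$C_a(y)\ge\lfloor\tilde C_a(y)\rfloor\ge(1-1/f_a)\,\tilde C_a(y)\quad\text{for }y\in[n,2n].$$
If all $f_a\ge2$, this table satisfies
$$G_a(u)\ge h_a(u)-2/f_a\quad\text{for all }a,u.\tag{7}$$

## 4. Analysis of Fitted Shuffles

### 4.1 Upper Bound

Let us bound the Shtarkov sum $\sum_s\sup_TQ_T(s)$. For the moment, $s$ ranges over all strings of length $m$, and $T$ over the tables of all sizes and all frequencies on our alphabet.

Put $M=\lceil\sqrt{m/\sigma}\,\rceil$. Given $T$, define the integers $z_{a,i}=\lceil\sigma M\,C_a(1+i/M)\rceil$ for $i\in[1..M]$. Let $\bar C_a(y)=z_{a,i}/(\sigma M)$ for $1+\frac{i-1}M<y\le1+\frac iM$, and extend this by $\bar C_a(2y)=2\bar C_a(y)$. Then
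$$\bar C_a\ge C_a,\qquad \sum_a\bar C_a(y)\le(1+2/M)\,y.$$
Define $\bar Q(s)=\bar C_{a_1}\circ\cdots\circ\bar C_{a_m}(1)$. Since each $C_a$ is nondecreasing, $Q_T(s)\le\bar Q(s)$. Summing over $a_1$, then over $a_2$, and so on, we get
$$\sum_s\bar Q(s)\le(1+2/M)^m\le2^{3\sqrt{\sigma m}}.$$

The function $\bar Q$ is determined by the $\sigma M$ differences $z_{a,i}-z_{a,i-1}$, where $z_{a,0}=0$. These are nonnegative integers with sum at most $2\sigma M+\sigma$. So there are at most $2^{3\sigma M+\sigma}$ functions $\bar Q$, and
$$\sum_s\sup_TQ_T(s)\le2^{6\sqrt{\sigma m}+4\sigma}.\tag{8}$$

Now let $m=n$, so that the exponent in (8) is at most $10\sqrt{\sigma n}$. By (5), an input $s\in\mathcal S_f$ contributes at least $2^{\Gamma(s)-H}$ to the sum. Together with (2), this proves the following theorem.

**Theorem 1.** *For all positive frequencies $f$ with sum $n=2^r$ and all $t\ge0$, at most a $2^{-t}$ fraction of the inputs $s\in\mathcal S_f$ satisfy $\Gamma(s)\ge13\sqrt{\sigma n}+t$.*

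### 4.2 Lower Bound

Fix $\beta\ge1$, $0<\kappa\le1/20$, and $\varepsilon>0$, and let $f$ be $\beta$-balanced and $\kappa$-nonresonant. Throughout this subsection $F$ is sufficiently large. Asymptotic notation refers to $F\to\infty$ and depends only on $\beta,\kappa,\varepsilon$; in particular, it is uniform in $\sigma$.

We draw the symbols of the input independently from $p$, and condition on $\mathcal S_f$ only at the end. By (5), the goal is to make $\log Q_T(s)=G_{a_1}\circ\cdots\circ G_{a_n}(0)$ large.

We will cut the input into blocks and follow, in each block, a reference path that receives a small bonus at every step. By (4), no table can give such a bonus to all symbols. We will show that it suffices to give it at a few steps of each block, and that one table can do so for almost all blocks.

**Parameters.** Define the constants
$$\alpha=\min\{\kappa/20,\ \varepsilon/12\},\qquad J=\lceil1/\alpha\rceil,\qquad \Lambda=4(\beta+1).$$
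Since $f$ is balanced, $p_a\le1-4/\Lambda$ and $p_a\le\beta/\sigma$. Put $\lambda=F^{-\alpha}$ and
$$\delta=\lambda^{11}F^{-1/2},\quad W=\delta/\lambda^3,\quad A=\sqrt{\lambda\delta}=\lambda^6F^{-1/4},\quad K=\lceil\lambda/A\rceil,\quad B=\lceil10/\delta\rceil.$$
Here $\delta$ is the bonus, $W$ is the radius of a local change in the table, $A$ and $K$ are the amplitude and the frequency of the oscillation, and $B$ is the block length. We have
$$1/F=o(\delta),\qquad \delta\le W\le A,\qquad F^{1/4}\le K\le F^{1/2},\qquad KW=o(1).$$

**The oscillation.** Let $\hat p(k)=\sum_ap_a\mathbf e(k\theta_a)$. For integers $k_1,\ldots,k_J$, let $\mathcal K_i$ be the set of sums $\sum_j\ell_jk_j$ with integer coefficients satisfying $\sum_j|\ell_j|\le i$. We claim that there are distinct $k_1,\ldots,k_J\in[K..2K)$ such that
$$\max_j\|k_jd\|\ge\min\{Kd,\lambda\}\quad\text{for }0<d\le\lambda,\tag{9}$$
$$|1-\hat p(k)|=\Omega(1)\quad\text{for all nonzero }k\in\mathcal K_J.\tag{10}$$

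Choose the $k_j$ independently and uniformly. Inequality (9) is automatic for $d\le\frac1{4K}$. For a fixed $d\in[\frac1{4K},\lambda]$, the number of $k\in[K..2K)$ with $\|kd\|<2\lambda$ is at most $(Kd+2)(4\lambda/d+1)\le45\lambda K$. Take a grid of $O(K)$ values of $d$ with spacing $\lambda/(2K)$. With probability $1-O(K\lambda^J)=1-o(1)$, we have $\max_j\|k_jd\|\ge2\lambda$ on the whole grid. This implies (9).

For (10), call a symbol $a$ regular if $\|j\theta_a\|\ge F^{-1/5}$ for all integers $1\le j\le F^\kappa$. By (3), the other symbols have total probability at most $F^{-\kappa}$. Fix a nonzero coefficient vector with $\sum_j|\ell_j|\le J$, and put $k=\sum_j\ell_jk_j$. For regular $a$ and any fixed integer $h\ne0$, summing a geometric series in one of the $k_j$ gives
$$|\mathbb E\,\mathbf e(hk\theta_a)|\le F^{1/5}/K=o(1).$$

Let $\eta>0$ be a small constant. The indicator of $\|x\|\le\eta$ is majorized by a fixed trigonometric polynomial of mean at most $3\eta$. Hence the set $\{a:\|k\theta_a\|\le\eta\}$ has expected $p$-measure at most $4\eta$. With probability at least $1-8\eta$ its measure is at most $1/2$, and then
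$$\operatorname{Re}(1-\hat p(k))\ge(1-\cos2\pi\eta)/2.$$
There are $O(1)$ coefficient vectors, so for small $\eta$ this holds for all of them with probability at least $1/2$. Since $\hat p(0)=1$, it also forces the $k_j$ to be distinct. The claim follows.

Split the alphabet into two parts whose sizes differ by at most one. Their probabilities $P_1,P_2$ are $\Omega(1)$. Put $\xi_a=P_2$ on the first part and $\xi_a=-P_1$ on the second, so that $\sum_ap_a\xi_a=0$ and $\sum_ap_a\xi_a^2=\Omega(1)$. Our table will be close to the maps
$$g_a(u)=u+\theta_a+\xi_a\phi(u),\qquad\text{where }\ \phi(u)=A\sum_{j=1}^J\sin2\pi k_ju.$$
Note that $\phi(0)=0$, $\|\phi\|_\infty=O(A)$, and $\|\phi'\|_\infty=O(\lambda)$.

**The reference path.** Let $b_1,\ldots,b_B$ be the symbols of one block, in the order in which their maps are applied. For the analysis, continue this sequence with further independent symbols. Let $\zeta_1,\zeta_2,\ldots$ be independent auxiliary bits, each equal to one with probability $\lambda^3/4$. Starting from an independent random point $R_0\in[0,1)$, define
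$$R_t=g_{b_t}(R_{t-1})+\delta-2W\zeta_t.\tag{11}$$
A step with $\zeta_t=1$ is called a *drop*. Drops cancel half of the bonus on average; their purpose is to let a lagging path catch up. Let us choose the density $\rho$ of $R_0$ so that
$$R_t\bmod1\ \text{ has density at most }3\text{ for every }t\in[0..B].\tag{12}$$

Let $\mathcal L$ be the positive linear operator by which one step of (11) transforms densities on $\mathbb R/\mathbb Z$. Let $E_i$ be the space of real trigonometric polynomials with frequencies in $\mathcal K_i$. For $h\in E_J$, put
$$\mathcal L_jh(u)=\mathbb E\Bigl[\frac{(-\xi_{b_1})^j}{j!}\,(\phi^jh)^{(j)}(u-\theta_{b_1}-\delta+2W\zeta_1)\Bigr].$$
Bernstein's inequality states that $\|P'\|_\infty\le2\pi D\|P\|_\infty$ for a trigonometric polynomial $P$ of degree $D$. The degree of $\phi^jh$ is at most $2K(J+j)$, and $(J+j)^j/j!\le e^{J+j}$. Therefore
$$\|\mathcal L_jh\|_\infty\le e^J\,(O(\lambda))^j\,\|h\|_\infty,$$
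with a constant independent of $j$. So $\sum_{j\ge0}\mathcal L_jh$ converges uniformly. It equals $\mathcal Lh$, as one sees by expanding $\mathbf e(-k\xi_a\phi(u))$ in a power series and comparing the $k$th Fourier coefficients.

The operator $\mathcal L_0$ multiplies the $k$th Fourier coefficient by $\hat p(-k)+O(|k|W)$. By (10), and since $\dim E_J=O(1)$, the operator $I-\mathcal L_0$ has an inverse of norm $O(1)$ on the mean-zero part of $E_J$. For $j\ge1$, the operator $\mathcal L_j$ maps $E_i$ into the mean-zero part of $E_{i+j}$. We may thus define
$$\rho_0=1,\qquad \rho_i=(I-\mathcal L_0)^{-1}\sum_{j=1}^i\mathcal L_j\rho_{i-j}\in E_i\quad\text{for }i\in[1..J].$$
By induction, $\|\rho_i\|_\infty=O(\lambda^i)$. So $\rho=\rho_0+\cdots+\rho_J$ is a probability density with values in $[1/2,2]$, and
$$\mathcal L\rho-\rho=\sum_{i=0}^J\ \sum_{j>J-i}\mathcal L_j\rho_i=O(\lambda^{J+1})=O(1/F).$$
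Positivity gives $\mathcal L^t\rho\le(1+O(1/F))^t\rho$. Since $B=o(F)$, this proves (12).

**Merging of paths.** The *lagging path from time $t$* pays a penalty at every step:
$$U_t=R_t,\qquad U_i=g_{b_i}(U_{i-1})-2\Lambda\delta\quad\text{for }i>t.$$
Let $\tau_t$ be the first $i>t$ with $U_i\ge R_i$, or $\infty$ if there is none. The central estimate is that, conditionally on any history up to time $t$,
$$\Pr(\tau_t>t+k)\le\omega_k:=c\lambda^{-8}/k\quad\text{for }k\in[1..B],\tag{13}$$
where $c$ is a constant. Note that $1+\sum_{k=1}^B\omega_k\le\lambda^{-9}$.

To prove (13), we may take $t=0$ and any fixed $R_0$. The lag $d_i=R_i-U_i$ satisfies $d_0=0$ and
$$d_{i+1}=d_i+\xi_{b_{i+1}}D_i+(2\Lambda+1)\delta-2W\zeta_{i+1},$$
where $D_i=\phi(R_i)-\phi(R_i-d_i)=O(\lambda|d_i|)$. Put $x_i=d_i+3W$. For $i<\tau_0$, we have $x_i\ge3W$, and the increment apart from the drop is $O(\lambda x_i)$. Hence $x_i/4\le x_{i+1}\le2x_i$.

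We use the concave potential $V_i=x_{\min\{i,\tau_0\}}^{\gamma}$, where $\gamma=1-\alpha$. A drop only decreases it. Since $\xi_{b_{i+1}}$ has mean zero and variance $\Omega(1)$, Taylor's formula gives, for $i<\tau_0$,
$$\mathbb E[V_{i+1}-V_i\mid\text{history up to }i]\le O(\delta x_i^{\gamma-1})-\Omega(x_i^{\gamma-2}D_i^2).\tag{14}$$

A single $D_i$ may vanish, so we group the steps into *rounds* of a constant length $q$, which we now choose. For $d\in[W,\lambda^4]$, let $\Phi(u)=\phi(u)-\phi(u-d)$, and let $z$ be its $L^2$ norm on $[0,1]$. Then
$$z^2=2A^2\sum_j\sin^2\pi k_jd,\qquad \|\Phi\|_\infty=O(z),\qquad \|\Phi'\|_\infty=O(Kz).$$
By (9), $z\ge\lambda\min\{d,A\}$. For $d\in[W,\lambda^4]$, this implies
$$z\ge\delta,\qquad z^2\ge\delta d/\lambda.\tag{15}$$

The function $\Phi^2$ has mean $z^2$. Its other Fourier coefficients have modulus at most $z^2$ and frequencies in $\mathcal K_2$. We have $\mathbb E\,\mathbf e(kS_i)=\hat p(k)^i$, and (10) bounds the sums $\sum_{i<q}\hat p(k)^i$ independently of $q$. Therefore, uniformly in $u$ and $q$,
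$$\sum_{i=0}^{q-1}\mathbb E\,\Phi(u+S_i)^2=qz^2+O(z^2).$$
Fix a constant $q$ for which this sum is at least $2z^2$. We distinguish two kinds of rounds that start before $\tau_0$.

*A round starting with lag $d\in[W,\lambda^4]$.* Count time from the start of the round, and let $u$ be the position of the reference path at that moment. With probability $1-o(1)$, independently of the symbols, the round has no drop. In that case the lag stays positive, and $R_i=u+S_i+O(A)$. Also $D_i=\Phi(R_i)+O(\lambda|d_i-d|)$. Since $\delta\le z$, induction gives $d_i=d+O(z)$, and so
$$D_i=\Phi(u+S_i)+O(\lambda z).$$
Thus the expected sum of $D_i^2$, over the steps of the round that start before $\tau_0$, is at least $z^2$. At all these steps $x_i=\Theta(d)$. By (14) and (15), the expected change of $V$ in the round is at most
$$O(\delta d^{\gamma-1})-\Omega(\delta d^{\gamma-1}/\lambda)\le-\delta.$$

*A round starting with lag $d<W$.* By (14), the expected change of $V$ is at most $O(\delta W^{\gamma-1})=O(\lambda^3W^\gamma)$. A drop at the first step makes the lag negative. Hence the expected number of such rounds is at most $4\lambda^{-3}$.

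Stop at the end of the first round after which either $\tau_0$ has occurred or the lag exceeds $\lambda^4$. Let $\nu$ be the number of rounds played. Sum the above estimates over the first $\min\{\nu,l\}$ rounds and let $l\to\infty$. Using $\delta\le\lambda^3W^\gamma$ and $W\ge1/F$, we get
$$\mathbb EV_{q\nu}+\delta\,\mathbb E\nu=O(W^\gamma)=O(\delta\lambda^{-4}).$$
If $\tau_0>k$, then $V_{q\nu}\ge\lambda^4$ or $q\nu>k$. By Markov's inequality, this has probability $O(\delta\lambda^{-8}+\lambda^{-4}/k)$. Since $\delta=O(1/k)$ for $k\le B$, inequality (13) follows.

**Requests.** Call a time $t\in[0..B)$ *critical* if $\tau_t>B$. For each critical time, the block issues the *request* $(b_{t+1},R_t)$, which consists of a symbol and a position. Suppose that a table satisfies
$$\begin{aligned}G_a(u)&\ge g_a(u)-2\Lambda\delta&&\text{for all }a,u,\\ G_a(v)&\ge g_a(v)+\delta&&\text{for every request }(a,v)\text{ of the block}.\end{aligned}\tag{16}$$
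Then its own path, $u_0=R_0$ and $u_t=G_{b_t}(u_{t-1})$, ends at a point $u_B\ge R_B$.

Indeed, assume $u_t\ge R_t$ for some $t<B$. If $t$ is critical, then $u_{t+1}\ge G_{b_{t+1}}(R_t)\ge R_{t+1}$. Otherwise $\tau_t\le B$. By monotonicity the path $u$ stays at or above the lagging path from $t$, and so $u_{\tau_t}\ge R_{\tau_t}$. In both cases the assumption is restored at a later time not exceeding $B$.

Requests are few and well spread. By (13), a block issues at most $\lambda^{-9}$ of them in expectation. By (12) and (13), for every fixed $v$,
$$\mathbb E\,\#\{\text{requests }(a,v')\text{ with }\|v'-v\|\le W\}\le6W\lambda^{-9}.\tag{17}$$

**Good blocks.** Call a block *good* if the following hold:

1. $R_B-R_0\ge S_B+4$;
2. $\|R_t\|>W$ for every critical $t$;
3. $\|R_t-R_{t'}\|>W$ for all distinct critical $t,t'$.

We show that a block is good with probability $1-o(1)$. The variable $R_B-R_0-S_B$ equals $B\delta/2\ge5$ plus a sum of martingale differences of total variance $O(BA^2+B\lambda^3W^2)=O(\lambda+W)$. So Chebyshev's inequality gives the first condition. The second follows from (17) with $v=0$.

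For the third, temporarily let $R_0$ be uniform. Call $k\ge0$ a *return* if $\|R_k-R_0\|\le W$. Let $X$ count the returns $k\in[1..B]$ with $k<\tau_0$. At most $F^{-\kappa}\min\{\tau_0,B\}$ of them come more than $F^\kappa$ steps after the previous return, and $\mathbb E\min\{\tau_0,B\}\le\lambda^{-9}$ by (13). If a return $k$ is followed by a return $k+i$ with $1\le i\le F^\kappa$, then
$$\|S_{k+i}-S_k\|\le2W+O(F^\kappa A)<F^{-1/5}.$$
Given the history up to $k$, condition (3) bounds the probability that this happens for some such $i$ by $F^{-\kappa}$. Consequently,
$$\mathbb EX\le F^{-\kappa}\lambda^{-9}+F^{-\kappa}(1+\mathbb EX),$$
and so $\mathbb EX=O(F^{-\kappa}\lambda^{-9})$.

Return to the initial density $\rho$. If the times $t$ and $t'=t+k$ violate the third condition, then $\tau_t>t'$ and $\|R_{t'}-R_t\|\le W$. This event is determined by the history up to $t'$. By (12) and the Markov property, its probability is at most three times the probability that $k$ is counted in $X$. Given this event, $t'$ is critical with probability at most $\omega_{B-t'}$. Summing over $k$ and $t'$, we bound the expected number of violations by
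$$3\lambda^{-9}\,\mathbb EX=O(F^{18\alpha-\kappa})=o(1).$$

**Compatible blocks.** Cut the reversed input into $N=\lfloor n/B\rfloor$ blocks and a shorter remainder. Give each block its own independent $R_0$ and $\zeta_t$.

Call a set of good blocks *compatible* if the following holds for every request $(a,v)$ of each of its blocks: the sum of $p_b$ over all requests $(b,v')$ of its other blocks with $\|v-v'\|\le W$ is at most $2/\Lambda$. Let $Y$ be the largest size of a compatible set.

Fix a block. Form these sums with respect to *all* other blocks, and add them over the requests of the fixed block. By independence and (17), the total has expectation at most
$$\lambda^{-9}\cdot N\cdot6W\lambda^{-9}\cdot\frac\beta\sigma=O(\lambda^{-21}F\delta^2)=O(\lambda).$$
This is the estimate that dictates the choice of $\delta$. The good blocks for which the total is at most $2/\Lambda$ form a compatible set. Hence $\mathbb EY\ge(1-o(1))N$.

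Subsets of compatible sets are compatible, so changing one block changes $Y$ by at most one. McDiarmid's inequality [13] then gives $\Pr(Y\le\mathbb EY-t)\le e^{-2t^2/N}$. Therefore
$$N-Y\le\frac N{100\Lambda}\quad\text{with probability }1-e^{-\Omega(N)}.\tag{18}$$

**The table.** Take a compatible set of size $Y$. For each symbol $a$, put
$$\psi_a(u)=\Lambda\delta\,\max_v\max\{0,\ 1-\|u-v\|/W\},$$
where $v$ ranges over the positions of the requests $(a,v)$ of these blocks. If there are none, put $\psi_a=0$. Define
$$Z(u)=\log\sum_bp_b2^{\xi_b\phi(u)+\psi_b(u)},\qquad h_a=g_a+\psi_a-Z.$$

The maps $h_a$ are admissible. Indeed, $h_a(u)-u$ has period one and Lipschitz constant $O(\lambda)$, and the definition of $Z$ gives $\sum_a2^{h_a(u)}=2^u$. Moreover, $h_a(0)=\theta_a$, because $\phi$ and all $\psi_b$ vanish at zero.

The exponents in $Z$ are $O(A)$ and $\sum_bp_b\xi_b=0$, so
$$Z=\sum_bp_b\psi_b+O(A^2)=\sum_bp_b\psi_b+o(\delta).$$
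Thus $h_a\ge g_a-\Lambda\delta-o(\delta)$ everywhere. At a request $(a,v)$ we have $\psi_a(v)=\Lambda\delta$. By goodness and compatibility, the symbols $b$ with $\psi_b(v)>0$ have total probability at most $p_a+2/\Lambda\le1-2/\Lambda$. Hence $h_a(v)\ge g_a(v)+2\delta-o(\delta)$.

The error in (7) is $O(1/F)=o(\delta)$. So Section 3.2 yields one table $T\in\mathcal S_f$ that satisfies (16) for all $Y$ chosen blocks.

**The length of the output.** Follow the path of $T$ from the point $0$ through the whole reversed input; it ends at $\log Q_T(s)$. By (6) and the first condition of goodness, a chosen block moves this path by at least the sum of its $\theta$'s plus $3$, wherever the path enters the block.

For any other block, and for the remainder, apply (6) with $v=0$ and compare with a lagging path started at $0$. Since $B\delta\le11$, the displacement is at least the sum of the $\theta$'s minus $22\Lambda+1+|\Xi|$, where $\Xi=\sum_i\xi_{b_i}\phi(U_{i-1})$.

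Define $\Xi$ in this way for all $N+1$ pieces. These variables are independent, and each is a sum of at most $B$ martingale differences of size $O(A)$. Hoeffding's lemma gives
$$\mathbb E\exp(|\Xi|/\sqrt\lambda)\le2\exp(O(BA^2/\lambda))=O(1).$$
So the sum of all $|\Xi|$ is at most $N$ with probability at least $1-e^{-N}$. Together with (18), this shows that, with probability $1-e^{-\Omega(N)}$,
$$\log Q_T(s)-\sum_{i=1}^n\theta_{a_i}\ \ge\ 3Y-(N+1-Y)(22\Lambda+1)-N\ \ge\ N+1.$$

The existence of a table for which the left side is at least $N+1$ is a property of $s$ alone. For $s\in\mathcal S_f$, it implies $\Gamma(s)\ge N$ by (5). Conditioning on $s\in\mathcal S_f$ makes $s$ uniform. By (2), it multiplies the probability of failure by at most $(e(F+1))^\sigma$. This factor is $e^{o(N)}$, because $N=\Theta(\sigma F^{1/2-11\alpha})$. Since $11\alpha<\varepsilon$, we have proved our main result.

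**Theorem 2.** *For all $\beta\ge1$ and $\kappa,\varepsilon>0$, there is $F_0$ with the following property. Let $\sigma\ge2$ and $n=2^r\ge F_0\sigma$, and let $f$ be $\beta$-balanced and $\kappa$-nonresonant. Put $g=\sigma(n/\sigma)^{1/2-\varepsilon}$. Then all but a $2^{-g}$ fraction of the inputs $s\in\mathcal S_f$ have a table $T\in\mathcal S_f$ such that*
$$L_T(s)\le\sum_{a\in[0..\sigma)}f_a\log\frac n{f_a}+r-g.$$

**Remark.** By (2) and (5), a family of tables that saves $g$ bits on half of $\mathcal S_f$ has at least $2^{g-1}(e(F+1))^{-\sigma}$ members. So a fixed-length description of the fitted table takes back all but $O(\sigma\log F)$ bits of the saving.

### 4.3 Examples of Nonresonant Frequencies

We use an elementary fact. Suppose that $\chi''\le-c<0$ on an interval, and that $\chi$ varies there by at most $M\ge1$. Then the set where $\|\chi\|<\eta$ is covered by $O(M)$ intervals of length $O(\sqrt{\eta/c})$. To see this, treat each integer value and each of the at most two monotone pieces of $\chi$ separately.

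First fix $\sigma$, and consider the distributions $p^*$ whose coordinates exceed a given positive constant. Let $\mu\ne0$ be a vector of nonnegative integers with sum $|\mu|$, and let $\chi=\sum_a\mu_a\log p_a^*$. When mass is moved between a symbol with $\mu_a\ge1$ and another symbol, $\chi''\le-1$ and $\chi$ varies by $O(|\mu|)$. So the set where $\|\chi\|<|\mu|^{-2\sigma-4}$ has measure $O(|\mu|^{-\sigma-1})$, which is summable over $\mu$. The set where $\|\chi\|=0$ has measure zero. By the Borel–Cantelli lemma, almost every $p^*$ has constants $c>0$ and $C\ge1$ such that
$$\Bigl\|\sum_a\mu_a\log p_a^*\Bigr\|\ge c\,|\mu|^{-C}\quad\text{for all such }\mu.\tag{19}$$
The uniform distribution also satisfies (19) if $\sigma$ is not a power of two. In that case, Baker's bound on linear forms in logarithms [14, Theorem 3.1] gives $\|j\log\sigma\|\ge cj^{-C}$ for all integers $j\ge1$.

Assume (19), and let $|f_a-np_a^*|\le n^{2/3}$ for all $a$. With $\kappa=1/(20C)$, every value of $\|jS_t\|$ in (3) is at least $cF^{-1/10}-O(F^{1/10-1/3})$. Hence $f$ is $\kappa$-nonresonant for large $n$. A sample of length $n$ from $p^*$ has such frequencies with probability $1-o(1)$. Given its frequencies, the sample is uniform in $\mathcal S_f$, so Theorems 1 and 2 apply to it.

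Now let $\sigma$ be arbitrary, let $f$ be any $\beta$-balanced vector, and let $\kappa=1/200$. Choose independent uniform integers $0\le y_a\le F^{19/20}$, and put $f'_a=f_a+y_a-y_{a+1}$, with indices modulo $\sigma$. Fix $j,t\le F^\kappa$ and a string $b_1\cdots b_t$. As a function of $y_{b_1}$, the quantity $\chi=j\sum_i\log(f'_{b_i}/n)$ has $\chi''\le-\Omega(F^{-2})$ and varies by $O(F^{2\kappa})$. Therefore
$$\Pr(\|\chi\|<F^{-1/5})=O\bigl(F^{2\kappa}F^{9/10}/F^{19/20}\bigr)=O(F^{2\kappa-1/20}).$$
The probability of the string under $f'/n$ is at most $(1+O(F^{-1/20}))^t=O(1)$ times its probability under $f/n$. So the left side of (3), computed for $f'$, has expectation $O(F^{2\kappa-1/20})$. By Markov's inequality and a union bound over $j$ and $t$, condition (3) fails for $f'$ with probability $O(F^{6\kappa-1/20})=o(1)$. We have obtained the following.

**Theorem 3.** *(a) Fix $\sigma\ge2$ and $\varepsilon>0$. For Lebesgue-almost every memoryless source on $[0..\sigma)$, and for the uniform source if $\sigma$ is not a power of two, a sample $s$ of length $n=2^r$ satisfies*
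$$n^{1/2-\varepsilon}\le\Gamma(s)\le14\sqrt{\sigma n}$$
*with probability tending to one as $n\to\infty$.*

*(b) Fix $\beta$. For every $\beta$-balanced $f$, the perturbed vector $f'$ is $2\beta$-balanced and $\frac1{200}$-nonresonant with probability tending to one as $n/\sigma\to\infty$, uniformly in $\sigma$ and $f$.*

By part (b), Theorem 2 applies to some frequencies whenever $n/\sigma$ is large. Combining this with (2), (5), and (8), we find the minimax regret of the class of all tANS tables of size $n$ on inputs of length $n$:
$$\log\sum_s\max_TQ_T(s)=\sigma(n/\sigma)^{1/2+o(1)}\quad\text{as }n/\sigma\to\infty.$$
This last statement needs no assumption on the frequencies.

## 5. Conclusion and Open Problems

Theorems 1 and 2 determine the exponent of the saving of the best shuffle on typical inputs with large, balanced, nonresonant frequencies. Several questions remain.

(i) We have not closed the gap of $(n/\sigma)^{o(1)}$. Is the typical saving $\Theta(\sqrt{\sigma n})$?

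(ii) Theorem 2 leaves out a small fraction of the inputs. Under the same assumptions on $f$, does *every* input have a shuffle with a positive saving? The theorem also says nothing when $n/\sigma$ is a small constant, as it is in the lower bound example of [3].

(iii) Condition (3) excludes some frequencies that are not all powers of two, such as $(n/4,3n/4)$. Its cases $t>1$ were used only to separate the requests of one block, and they may be unnecessary.

(iv) The proof of Theorem 1 depends on the rule that the occurrences of each symbol are used in increasing order. Can a linear number of bits be saved on typical inputs if the shuffle is an arbitrary permutation?

## References

[1] J. Duda. Asymmetric numeral systems. arXiv:0902.0271, 2009.

[2] J. Duda. Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding. arXiv:1311.2540, 2013.

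[3] D. Kosolobov. Efficiency of ANS entropy encoders. arXiv:2201.02514, 2022.

[4] D. Dubé and H. Yokoo. Fast construction of almost optimal symbol distributions for asymmetric numeral systems. In *Proc. ISIT*, pages 1682–1686, 2019.

[5] I. Blanes, M. Hernández-Cabronero, J. Serra-Sagristà, and M. W. Marcellin. Redundancy and optimization of tANS entropy encoders. *IEEE Transactions on Multimedia*, 23:4341–4350, 2021.

[6] J. Duda. Encoding of probability distributions for asymmetric numeral systems. arXiv:2106.06438, 2021.

[7] R. S. Steiner, M. De Vita, and E. Bezati. Optimal tables for asymmetric numeral systems. arXiv:2504.18541, 2025.

[8] H. Yamamoto and K. Iwata. Asymmetric encoding-decoding schemes for lossless data compression. arXiv:2601.10991, 2026.

[9] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.

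[10] N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43:247–264, 2001.

[11] E. Schertzer, R. Sun, and J. M. Swart. Special points of the Brownian net. *Electronic Journal of Probability*, 14:805–864, 2009.

[12] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[14] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.
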